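# WHAT EXTENSION CONSISTENCY COSTS: A SHARP STABILITY LAW FOR NODE ENCODINGS OF ADDITIVE GRAPH TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node encoding is extension consistent if appending a disconnected graph leaves it unchanged on the old nodes. We determine what this requirement costs in Frobenius-norm stability, with no restriction on architecture or running time. For node-level tasks with continuous convex losses and bounded sublevel sets, it costs nothing. For graph-level targets that add over components, the cost is governed by one integral. Suppose that $t$ edits per node change the target by at most $\omega(t)$ per node, with $\omega$ concave. Then, on unweighted graphs of all sizes, the target is exactly the sum of a consistent scalar encoding whose squared Lipschitz constant is $O(\int_0^\infty\omega(t)^2t^{-2}dt)$. Over an infinite label alphabet, this is worst-case optimal for every such $\omega$ that is constant on $[1,\infty)$. In particular, the independence number has an exact consistent encoding with an absolute stability constant. Among additive targets that some stable encoder represents, requiring consistency multiplies the constant by $\Theta(\sqrt{\log n})$ in the worst case, on labeled graphs with components of at most $n$ nodes.

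## 1 INTRODUCTION

Structural encodings are usually recomputed when a graph grows. Anonymous (2027) showed that this can change a frozen model's predictions on old nodes, even if the new region is disconnected from them. They asked that old-node encodings be unchanged by disjoint additions and recover as a connecting bridge weakens. Truncated spectral encodings can fail both requirements, while heat kernels and random-walk features meet them. That work leaves open whether an inconsistent pipeline can be replaced by a consistent one that performs equally well.

Encoding each component separately removes the effect of disjoint additions. It gives no control under a bridge, because one edge can merge two large components and rewrite both encodings. We therefore ask for consistency together with a Lipschitz bound that does not depend on graph size. Local features satisfy both conditions, which suggests that global information must be given up. Which quantities can such an encoder express?

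We first consider node-level targets. Suppose a stable encoder meets a convex loss budget on all disjoint unions from a family of graphs. Under a mild boundedness condition, we show that a consistent encoder meets the same budget with the same stability constant.

Graph-level targets are harder. A target that adds over components can be represented by spreading its value evenly over all nodes, as a global readout does. A consistent encoder must instead give each component its own total. Stability then requires that it give approximately the right total to every region that a few edits could detach, although these regions overlap at many scales.

Our main result quantifies this constraint. If $\omega$ is the target's modulus of continuity in edits per node, an exact consistent representation exists with stability constant of order
$$\Big(\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt\Big)^{1/2}.$$
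A matching lower bound holds for each modulus that is constant on $[1,\infty)$, already on labeled paths joined by one edge. Among bounded Hölder targets, a size-independent constant is always attainable precisely when the exponent exceeds $1/2$. Exponent $1/2$ is attainable without consistency, and there consistency costs a factor $\sqrt{\log n}$.

These are existence and impossibility theorems, and they do not supply efficient algorithms. Exact representation concerns unweighted graphs, while the consistency and stability guarantees hold on all weighted graphs. The lower bounds use a countably infinite label alphabet.

## 2 Consistent and Stable Encoders

### 2.1 Graphs and encoders

A graph has a finite node set $V$, a label from a set $\Sigma$ on each node, and a nonnegative weight on each unordered pair of distinct nodes. It is *unweighted* if every weight is $0$ or $1$. For two graphs on the same node set, let

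$$d(G,G')^2=\sum_{\{u,v\}}(w_{uv}-w'_{uv})^2+\#\{v:\text{the labels of }v\text{ differ}\}. \tag{1}$$

For unweighted graphs this is the number of edits, written $\operatorname{ed}(G,G')$.

An *encoder* assigns to $G$ a matrix $Z(G)\in\mathbb R^{V\times q}$ and commutes with isomorphisms. It is *consistent* if $Z(G\sqcup H)|_V=Z(G)$ for all $G,H$. It is *$L$-stable* if

$$\|Z(G)-Z(G')\|_F\le L\,d(G,G') \tag{2}$$

for all pairs on a common node set of any size. If both properties hold and $J$ joins $G$ to $H$ by bridges of weights $\varepsilon_1,\dots,\varepsilon_s$, then

$$\big\|Z(J)|_V-Z(G)\big\|_F\le L\Big(\sum_i\varepsilon_i^2\Big)^{1/2}. \tag{3}$$

The node features therefore satisfy both requirements of Anonymous (2027), uniformly in $G$ and $H$.

### 2.2 Additive targets

An *additive target* is a real isomorphism invariant $\phi$ of unweighted graphs with $\phi(G\sqcup H)=\phi(G)+\phi(H)$. A scalar encoder *represents* $\phi$ on $G$ if $\sum_vZ_v(G)=\phi(G)$.

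A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The target has modulus $\omega$ if

$$|\phi(G)-\phi(G')|\le|V|\,\omega\big(\operatorname{ed}(G,G')/|V|\big) \tag{4}$$

for all unweighted $G,G'$ on a common node set.

Without consistency, representation is simple. *An $L$-stable encoder on unweighted graphs represents $\phi$ if and only if $\phi$ has modulus $L\sqrt t$.* Necessity is Cauchy–Schwarz, and the global readout $Z_v=\phi(G)/|V|$ gives sufficiency.

For $2\le n\le\infty$, let $\operatorname{St}_n(\phi)$ be the infimum of the constants $L$ for which a consistent $L$-stable encoder represents $\phi$ on every unweighted graph whose components have at most $n$ nodes. The encoder must be defined on all weighted graphs. If none exists, $\operatorname{St}_n(\phi)=\infty$.

## 3 The Cost of Consistency

### 3.1 Node-level targets incur no cost

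Let $Y\subseteq\mathbb R^q$ be closed and convex, and let $\mathcal D$ be a nonempty set of pairwise non-isomorphic connected graphs. Each $C\in\mathcal D$ has a budget $b_C$ and a continuous convex loss $\mathcal L_C:Y^{V(C)}\to[0,\infty)$ with bounded sublevel sets. Losses and budgets are summed over the components of a union. Squared error on class probabilities is an example.

**Theorem 1 (Lossless replacement)** *Let $F$ be an $L$-stable encoder with values in $Y$, defined on disjoint unions of copies of members of $\mathcal D$. Suppose its total loss is within the total budget on every such union. Then there is a consistent $L$-stable encoder $Z$ on all weighted graphs, with values in $Y$, such that $\mathcal L_C(Z(C))\le b_C$ for every $C\in\mathcal D$.*

If $F$ is already consistent, we may take $\mathcal L_C(z)=\|z-F(C)\|_F$ and $b_C=0$. Hence $F$ extends to all weighted graphs, consistently and with the same constant. Appendix A gives the proof.

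Theorem 1 does not handle pooled targets. Errors of opposite sign on two components cancel in the sum, and the global readout relies on this cancellation.

### 3.2 Exact representation of additive targets

For finite $n$, let $\omega_n$ be the modulus that equals $\omega$ on $[1/n,n]$, is linear on $[0,1/n]$, and is constant on $[n,\infty)$. Put $\omega_\infty=\omega$ and

$$\Lambda_n(\omega)^2=\int_0^\infty\frac{\omega_n(t)^2}{t^2}\,dt. \tag{5}$$

**Theorem 2 (Consistent representation)** *For every label set, every additive target $\phi$ with modulus $\omega$, and every $2\le n\le\infty$,*

$$\operatorname{St}_n(\phi)\le1200\,\Lambda_n(\omega). \tag{6}$$

No bound on degrees is assumed.

**Proof sketch.** Convex duality reduces the problem to a single comparison of two graphs. This comparison defines a reversible Markov chain on rooted connected graphs. We must minimize its Dirichlet energy subject to the prescribed component sums. We move the level sets of the Lagrange multiplier along the chain, at geometrically increasing time scales, and cancel pieces of opposite sign by a correlated random matching. The modulus bounds the change in $\phi$ at each scale. An energy inequality makes the scales add in squares. Appendix B gives the full argument.

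### 3.3 One bridge gives a matching obstruction

**Theorem 3 (Sharpness)** *Let $\Sigma$ be countably infinite. There is an absolute constant $c>0$ with the following property. For every modulus $\omega$ that is constant on $[1,\infty)$ and every $2\le n\le\infty$, some additive target with modulus $\omega$ satisfies*

$$\operatorname{St}_n(\phi)\ge c\,\Lambda_n(\omega). \tag{7}$$

*The proof uses stability only when two paths are joined by one edge of unit weight.*

**Proof sketch.** At each dyadic scale, the target sums parities of blocks of a path. A cut inside a block hides its parity from both sides. We correlate the parities over long distances, which prevents the encoder from cheaply spreading their contributions. Each scale then forces an orthogonal contribution to the drift across the same random bridge. Appendix C gives the details.

### 3.4 Consequences for encoder design

**Corollary 4** *The following hold, with $\Sigma$ countably infinite in the lower bounds.*

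*(a) If an additive target lies in $[0,|V|]$ and changes by at most one per edit, then $\operatorname{St}_\infty(\phi)\le1700$.*

*(b) For $0<\theta\le1$, every additive target with modulus $\min(t^\theta,1)$ has $\operatorname{St}_\infty(\phi)<\infty$ if and only if $\theta>1/2$.*

*(c) If some $1$-stable encoder represents an additive $\phi$ on all unweighted graphs, then $\operatorname{St}_n(\phi)=O(\sqrt{\log n})$. One such target has $\operatorname{St}_n(\phi)=\Omega(\sqrt{\log n})$.*

*(d) Let $0<\eta<1/2$. Every additive target with modulus $\min(\sqrt t,1)$ is represented up to error $\eta|V|$, on all unweighted graphs, by a consistent $O(\sqrt{\log(1/\eta)})$-stable encoder. This order is worst-case optimal as $\eta\to0$.*

Part (a) covers the independence, domination, matching and feedback vertex numbers. The resulting encoders can be non-local. Cubic graphs of arbitrarily large girth can be bipartite, or can have independence ratio below $6/13$ (Bollobás, 1981). An encoder that sees a fixed radius cannot separate these cases, so it cannot approximate the independence number to arbitrary accuracy per node.

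Part (c) shows that consistency, size-independent stability and exactness can be incompatible, although any two of them can be achieved. Part (d) gives the corresponding trade-off when errors are allowed. Appendix D proves the corollary.

## 4 Related Work

**Consistency and stability.** Pflueger et al. (2024) formalize disjoint-union invariance for node classifiers. Anonymous (2027) add weak-bridge recovery and analyze particular spectral constructions. Wang et al. (2022) and Huang et al. (2024) design positional encodings with perturbation bounds, and (2) is a size-independent condition of that kind. Our results range over all encoders satisfying the two conditions.

**Approximation across graph sizes.** Maehara & NT (2021) study parameters that can be estimated from sampled neighborhoods. Amran et al. (2026) prove universal approximation results for message passing on graphs of all sizes. Nerem et al. (2026) study size-uniform approximation with random features. These results concern specified computational models. Theorem 2 imposes no model, gives exact representation, and includes targets that neighborhood statistics do not determine.

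**Stable allocations.** Dividing each component's value among its nodes is the component-efficiency axiom for network games (Myerson, 1977; Jackson & Wolinsky, 1996). Kumabe & Yoshida (2024) construct approximate core allocations that are Lipschitz in $\ell^1$ for matching and spanning-tree games. We use the Euclidean norm, impose no core constraints, and treat arbitrary additive targets.

**Techniques.** Theorem 1 builds on the extension theorem of Kirszbraun (1934) and Valentine (1945). Cavagnari et al. (2023) prove a version that preserves a group of isometries, whereas we also preserve disjoint unions across sizes. The use of Markov chains as dual objects for Lipschitz extension follows Ball (1992). Lemma 6 is in the spirit of the stability theory for nearly additive set functions (Kalton & Roberts, 1983). Its matching uses min-wise sampling (Broder, 1997) and the idea, from Berger et al. (2022), of assigning in rounds that never enlarge a symmetric difference. The iteration in Appendix B.4 is a form of iteratively reweighted least squares (Daubechies et al., 2010).

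## 5 Conclusion

Extension consistency does not force a stable encoder to discard global information. It is free for the node-level losses of Theorem 1. For additive targets, its worst-case cost is determined by the integral (5), under the assumptions of Theorem 3. The encoders obtained here can be intractable, as expected when they sum to the independence number. It remains open whether every efficiently computable additive target has an efficiently computable encoder that attains (6).

# A Duality and Node-Level Replacement

## A.1 Reduction to one comparison

Fix a representative $C$ of each isomorphism class of connected graphs under consideration. A *type* is a node of a representative. A consistent encoder is specified by a vector $z=(z_C)_C$ of values on types.

A *comparison* consists of graphs $G,G'$ on one node set $V$, with an isomorphism from each of their components onto its representative. These isomorphisms give maps $p,p'$ from $V$ to types. Its constraint is

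$$\sum_{v\in V}\|z(pv)-z(p'v)\|^2-L^2d(G,G')^2\le0. \tag{8}$$

If all these constraints hold, then $z$ defines a consistent $L$-stable encoder. Comparisons with $G=G'$ ensure that the choice of isomorphisms is irrelevant. A finite sum of left-hand sides of (8) is the left-hand side for a single comparison, obtained by disjoint union.

**Lemma 5** *Let $\mathcal K=\prod_CK_C$ be a product of nonempty closed convex sets, each finite-dimensional. Let $\mathcal F$ be a family of continuous convex functions on $\mathcal K$, each bounded below and depending on finitely many coordinates. Assume that each coordinate $z_C$ is confined to a bounded set by finitely many inequalities $f\le1$ with $f\in\mathcal F$. If every finite sum of members of $\mathcal F$, with repetitions allowed, has infimum at most zero, then some $z\in\mathcal K$ satisfies $f(z)\le0$ for all $f\in\mathcal F$.*

*Proof.* Take finitely many $f_i$ and $0<\eta<1$. If the system $f_i<\eta$ had no solution, convex separation would give a convex combination of the $f_i$ that is at least $\eta$ everywhere. Since the $f_i$ are bounded below, we could raise the weights slightly to rationals and keep the infimum positive. Clearing denominators would contradict the hypothesis.

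Thus every finite system $f_i\le\eta$ is solvable. After adding the confining inequalities, we may take the solution in a fixed product of compact sets. Tychonoff's theorem completes the proof. ∎

## A.2 Proof of lossless replacement

Apply Lemma 5 with $K_C=Y^{V(C)}$, using the functions in (8) and the functions $\mathcal L_C(z_C)-b_C$. The loss confines $z_{C_0}$ for $C_0\in\mathcal D$. Comparing $|C_0|$ copies of any $C$ with $|C|$ copies of $C_0$ then confines $z_C$.

A finite sum consists of one comparison $(G,G')$ and the excess loss on a union $U$ of members of $\mathcal D$. If no loss occurs, choose any such $U$. Let $W=G\sqcup G'$ and $W'=G'\sqcup G$, and put $a=|U|$ and $b=|W|$. For a positive integer $t$, place the graphs
$$A=aW\sqcup tU,\qquad A'=aW'\sqcup tU,\qquad A^0=bU\sqcup tU$$
on a common node set, with the last $t$ copies of $U$ aligned.

The metric (1) embeds in a Hilbert space, by sending labels to orthogonal vectors of length $1/\sqrt2$. The Kirszbraun–Valentine theorem extends any $L$-Lipschitz Hilbert-valued map from a subset of a Hilbert space to the whole space, with the same constant. Use it to extend $F$ to all graphs on this node set. Then project onto $Y$ and average over node permutations. This gives an equivariant $L$-stable extension, still denoted by $F$.

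By equivariance, $F(A)$ depends only on node types and so defines $z$ on the types in $A$. Since $A'\cong A$, the same $z$ gives $F(A')$. Stability for $(A,A')$, after squaring and division by $2a$, yields (8).

Stability for $(A,A^0)$ gives
$$t\,\big\|z|_U-F(A^0)|_U\big\|_F^2\le L^2d(A,A^0)^2,$$
whose right side is independent of $t$. The output $F(A^0)$ is the same on every copy of $U$. Hence $F(A^0)|_U$ meets the budget of $U$ and lies in a fixed compact set. By continuity, the excess loss of $z|_U$ has upper limit at most zero as $t\to\infty$. Lemma 5 proves Theorem 1. ∎

# B Proof of the Representation Theorem

## B.1 The energy problem

Assume $\Lambda_n(\omega)<\infty$. We apply (4) only to graphs with at most $n$ nodes, where the number of edits per node is zero or lies in $[1/n,n]$. We may therefore replace $\omega$ by $\omega_n$. Write $\Lambda=\Lambda_n(\omega)$.

Use Lemma 5 for connected unweighted graphs with at most $n$ nodes, with $L=1200\Lambda$ and
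$$K_C=\Big\{z_C:\sum_xz_C(x)=\phi(C)\Big\}.$$
Values on singletons are fixed, so comparing $C$ with its edgeless version confines $z_C$. It suffices to satisfy (8) for one comparison. Theorem 1 then extends the resulting encoder to all weighted graphs.

Replace the comparison by $(G\sqcup G',G'\sqcup G)$, which doubles both terms of (8), and call the result $(G,G')$. Let $X$ be the disjoint union of the representatives that occur in it. Define
$$(\Delta z)(x)=\sum_{v:\,pv=x}\big(z(x)-z(p'v)\big),\qquad m=\tfrac12\operatorname{ed}(G,G').$$
The symmetrization makes $\Delta$ a symmetric Laplacian on types, with energy
$$\mathcal E(z)=\langle z,\Delta z\rangle=\tfrac12\sum_v\big(z(pv)-z(p'v)\big)^2.$$

Let $z$ minimize $\mathcal E$ subject to the component sums. Then $\sigma=\Delta z$ has a constant value $\sigma_C$ on each component $C$ of $X$, and

$$\mathcal E(z)=\sum_C\sigma_C\,\phi(C). \tag{9}$$

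We must prove $\mathcal E(z)\le(1200\Lambda)^2m$.

**The modulus in homogeneous form.** Put $\Omega(M,D)=M\omega(D/M)$, with $\Omega(0,D)=0$. This function is concave, homogeneous of degree one, and nondecreasing in each variable. For pairs $(H_i,H_i')$ with weights $a_i\ge0$, inequality (4) therefore gives

$$\sum_ia_i|\phi(H_i)-\phi(H_i')|\le\Omega\Big(\sum_ia_i|H_i|,\ \sum_ia_i\operatorname{ed}(H_i,H_i')\Big). \tag{10}$$

The weights may include probabilities. With $\kappa(t)=\omega(t)/\sqrt t$, define

$$\Omega^*(M,D)=\sum_{r\ge0}\Omega(2^{-r}M,D)=\sqrt{MD}\sum_{r\ge0}2^{-r/2}\kappa(2^rD/M). \tag{11}$$

Monotonicity of $\omega$ gives $\kappa(t)^2\le2\int_t^{2t}\omega(s)^2s^{-2}ds$. Thus $\kappa$ is bounded, $\Omega^*$ is finite, and

$$\sum_j\kappa(t_j)^2\le2\Lambda^2\qquad\text{whenever }t_{j+1}\ge2t_j>0. \tag{12}$$

**Pieces.** A *piece* is a subset $S$ of one component of $X$. Write $\phi(S)=\phi(X[S])$, and let $\partial S$ be the number of edges of $X$ leaving $S$. A *family* $\mu$ assigns nonnegative weights to pieces. Set
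$$\rho_\mu=\sum_S\mu_S\mathbf 1_S,\qquad\partial\mu=\sum_S\mu_S\,\partial S,\qquad\phi(\mu)=\sum_S\mu_S\,\phi(S).$$

## B.2 Rearranging families with equal density

**Lemma 6** *If $\rho_\mu=\rho_\nu$, $\|\rho_\mu\|_1\le M$, and $\partial\mu+\partial\nu\le D$, then*
$$|\phi(\mu)-\phi(\nu)|\le8\,\Omega^*(M,D).$$

*Proof.* The equations $\rho_\mu=\rho_\nu$ have rational coefficients. By rational approximation with the same support, followed by scaling, we may assume integer weights. List the pieces with multiplicity as $(S_a)$ and $(S'_b)$. For a node $x$, the sets
$$A_x=\{a:x\in S_a\},\qquad B_x=\{b:x\in S'_b\}$$
have the same size $\rho_x$.

**A common refinement.** At each step $t=1,2,\dots$, draw fresh uniform orders of the indices $a$ and of the indices $b$. Every node with indices remaining removes its first remaining $a$ and its first remaining $b$. If $x$ had $q$ indices of each kind before the step, its *round* is the integer $r\ge0$ with
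$$2^{-r-1}\rho_x<q\le2^{-r}\rho_x.$$
Give $x$ the tag $(t,a,b,r)$. The nodes with a given tag form a *fragment*, contained in $S_a\cap S'_b$. The same fragments partition both lists of pieces.

**Disagreement across an edge.** For an edge $xy$, let $d_{xy}=|A_x\triangle A_y|+|B_x\triangle B_y|$. These numbers sum to at most $D$.

The symmetric differences of the remaining index sets never grow. Indeed, if two sets have different first elements, the earlier one belongs to only one set. Removing it decreases the difference by one, and the other removal increases it by at most one.

Consequently, when $x$ has $q$ indices left, $y$ fails to choose the same pair with probability at most $d_{xy}/q$. The sum of $1/q$ over one round is at most one.

Round $r$ at $x$ consists of the steps with
$$(1-2^{-r})\rho_x\le t-1<(1-2^{-r-1})\rho_x.$$
At most $|\rho_x-\rho_y|\le d_{xy}$ of these steps fall outside round $r$ at $y$. Hence the expected number of round-$r$ tags of $x$ that $y$ does not share is at most $2d_{xy}$.

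**Cutting one round at a time.** Let $S_a^r$ be the union of the fragments of $S_a$ from rounds at least $r$. Then $\sum_a|S_a^r|\le2^{-r}M$. Cut each $S_a^r$ into its round-$r$ fragments and $S_a^{r+1}$. Counting from both endpoints of each edge, this deletes at most $4D$ edges in expectation.

By (10), the expected absolute change in total value is at most $4\Omega(2^{-r}M,D)$. Summing over $r$, the total value of the fragments is within $4\Omega^*(M,D)$ of $\phi(\mu)$ in expectation. The same holds for $\phi(\nu)$. ∎

## B.3 Moving level sets along the chain

For a function $u$ on types, let $\lambda^\pm(u)$ be the family of sets $\{\pm u>\theta\}\cap C$, with weight $d\theta$ for $\theta>0$. Its density is the positive or negative part $u_\pm$, and
$$\partial\lambda^+(u)+\partial\lambda^-(u)=\operatorname{TV}(u):=\sum_{xy\in E(X)}|u(x)-u(y)|.$$
Put $\Phi(u)=\phi(\lambda^+(u))-\phi(\lambda^-(u))$. Since $\sigma$ is constant on components, $\operatorname{TV}(\sigma)=0$. By (9), $\Phi(\sigma)=\mathcal E(z)$.

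For $T>0$, define $g$ and $u'$ by

$$\big(\Delta+\operatorname{diag}(|u|)/T\big)g=u,\qquad u'=u-\Delta g=|u|\,g/T. \tag{13}$$

The matrix is invertible on every communicating class of $\Delta$ on which $u$ is not identically zero. On the other classes, set $g=0$.

**Lemma 7** *Let $B=3\operatorname{TV}(u)+4Tm$. Then $|u'|\le|u|$ pointwise, $\operatorname{TV}(u')\le B$, and*
$$|\Phi(u)-\Phi(u')|\le17\,\Omega^*(\|u\|_1,B).$$

*Proof.* Start with the pieces of $\lambda^+(u)$ and $\lambda^-(u)$, all live. A live piece $S\subseteq C$ evolves in continuous time by two kinds of events.

- *Move.* Each component of $G$ with representative $C$ acts at rate one. Lift $S$ to a subset $\widetilde S$ of that component. Split $\widetilde S$ along the components of $G'$ and map the parts by $p'$. The resulting pieces evolve independently.
- *Stop.* Levels $\theta>0$ arrive with intensity $d\theta/T$. The part $S\cap\{|u|>\theta\}$ becomes a stopped piece, and the rest remains live.

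Descendants inherit the weight and sign of their initial piece. All counts below are weighted expectations.

**Densities.** Each individual node follows the chain with generator $-\Delta$ and stops at rate $|u|/T$. It stops almost surely, because the chain is finite and symmetric and the stopping rate at its starting point is positive.

The occupation densities $g^\pm\ge0$ of the two signs solve the first equation in (13) with right sides $u_\pm$. Hence $g=g^+-g^-$. The constant $T$ solves that equation with right side $|u|$, so $g^++g^-\le T$ everywhere. This gives $|u'|\le|u|$.

The expected families $\nu^\pm$ of stopped pieces have densities $|u|g^\pm/T$. These densities have difference $u'$ and total mass $\|u\|_1$.

**Edits and boundaries.** A move replaces $G[\widetilde S]$ by $G'[\widetilde S]$. Both the number of edits made and the increase in boundary are at most the number of edits of $(G,G')$ that touch $\widetilde S$. There are $2m$ edits, each touching at most two nodes. A given node $v$ belongs to $\widetilde S$ in $(g^++g^-)(pv)\le T$ moves. Moves therefore contribute at most $4Tm$ to each count.

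An edge $xy$ inside a live piece is severed by stopping at rate at most $|u(x)-u(y)|/T$. Its occupation is at most $T$. Stops thus sever at most $\operatorname{TV}(u)$ edges, each of which adds two to the boundary. Including the initial boundary,
$$\operatorname{TV}(u')\le\partial\nu^++\partial\nu^-\le B.$$

Compare each initial piece with the disjoint union of its stopped descendants, on the same nodes. The total edit count is at most $B$, so (10) gives
$$|\Phi(u)-\phi(\nu^+)+\phi(\nu^-)|\le\Omega(\|u\|_1,B).$$

**Cancellation.** The families $\nu^++\lambda^-(u')$ and $\nu^-+\lambda^+(u')$ have the same density, namely $\max(\rho_{\nu^+},\rho_{\nu^-})$. Its mass is at most $\|u\|_1$, and their boundaries total at most $2B$. Lemma 6 gives
$$|\phi(\nu^+)-\phi(\nu^-)-\Phi(u')|\le16\,\Omega^*(\|u\|_1,B).$$
Adding the last two estimates proves the lemma. ∎

## B.4 Summing the scales

Assume $\mathcal E(z)>0$. Set $h_0=z$ and $u_0=\sigma$, and let $T_j=4^j\mathcal E(z)/\|\sigma\|_1$. Apply (13) to $(u_j,T_j)$ to obtain $g_j$ and $u_{j+1}$. Put $h_{j+1}=h_j-g_j$, so that $u_j=\Delta h_j$ for all $j$.

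The masses $M_j=\|u_j\|_1$ are nonincreasing. By induction and Lemma 7, $\operatorname{TV}(u_j)\le4T_jm$, and the quantity $B$ at step $j$ is at most $16T_jm$.

**Energy decrease.** Expand $\mathcal E(h_{j+1}+g_j)$ and use $b^2/a\ge b/4-a/64$ for $a>0$. This gives
$$\mathcal E(h_j)-\mathcal E(h_{j+1})\ge2\langle u_{j+1},g_j\rangle=2T_j\sum_{x:\,u_j(x)\ne0}\frac{u_{j+1}(x)^2}{|u_j(x)|}\ge\frac{T_{j+1}M_{j+1}}8-\frac{T_jM_j}{32}.$$
Summing over an initial range of $j$ and using $T_0M_0=\mathcal E(z)$, we obtain

$$\sum_{j\ge0}T_jM_j\le12\,\mathcal E(z). \tag{14}$$

In particular $M_j\to0$. Since $X$ is finite, $\Phi(u_j)\to0$.

**Telescoping.** Lemma 7 now yields

$$\mathcal E(z)=\Phi(u_0)\le17\sum_j\Omega^*(M_j,16T_jm). \tag{15}$$

This forces $m>0$. Omit terms with $M_j=0$ and put $t_j=16T_jm/M_j$, so that $t_{j+1}\ge4t_j$. By (11), Cauchy–Schwarz, (12) and (14),
$$\mathcal E(z)\le17\sum_{r\ge0}2^{-r/2}\sum_j\sqrt{16mT_jM_j}\;\kappa(2^rt_j)\le17(2+\sqrt2)\sqrt{384}\;\Lambda\sqrt{m\,\mathcal E(z)}.$$
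The numerical factor is below $1200$. This proves Theorem 2. ∎

# C Proof of the Lower Bound

Implicit constants in this appendix are absolute.

## C.1 The target

For finite $n$, choose $K$ with $2^{K+1}\le n<2^{K+2}$. For $n=\infty$, put $K=\infty$. Interpolate $\omega$ linearly between the points $2^{-k}$ with $0\le k\le K$, and the origin, keeping it constant beyond $1$. By concavity, the interpolant has the form

$$\sum_{k=0}^Kc_k\min(2^kt,1)\le\omega(t),\qquad c_k\ge0, \tag{16}$$

with equality at the interpolation points.

A label consists of a position $i\in\{1,2,\dots\}$ and signs $\beta_0,\beta_1,\dots$, all but finitely many equal to $+1$. Put $\ell_k=2^{k+1}$. A *level-$k$ block* is a dyadic interval of positions of length $\ell_k$. A *level-$k$ occurrence* in $G$ is a path whose nodes have degree at most two in $G$ and whose positions run in order through such a block. Its sign is the product of the signs $\beta_k$ along it. Define

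$$\phi(G)=\frac1{16}\sum_{k=0}^Kc_k\ell_k\sum_{\text{level-}k\text{ occurrences }O}\operatorname{sign}(O). \tag{17}$$

This is a finite sum and an additive target.

An edge lies in at most one occurrence of each level, so a node lies in at most two. There are thus at most $2|V|/\ell_k$ level-$k$ occurrences. A set of $e$ edits touches at most $2e$ nodes, and occurrences that avoid them are unchanged. The inner sum in (17) therefore changes by at most $\min(8e,4|V|/\ell_k)$. By (16), $\phi$ has modulus $\omega$.

## C.2 A random path

Let $Z$ be a consistent $L$-stable encoder that represents $\phi$ on paths of $N=2^{K'+1}$ nodes, where $K'\le K$ is finite. We show that

$$L^2\gtrsim\sum_{k=0}^{K'}2^kc_k^2. \tag{18}$$

For each $k\le K'$ and each dyadic interval $I\subseteq[N]$ of length at least $\ell_k$, take an independent standard Gaussian $\xi_{k,I}$. Define the *height* $r(I)$ at level $k$ by $|I|=2^{r(I)}\ell_k$. For each level-$k$ block $J$, put
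$$\Gamma_{k,J}=\sum_{I\supseteq J}2^{-r(I)/4}\,\xi_{k,I}.$$
Its variance lies between $1$ and $4$.

Let $P$ be the path with positions $1,\dots,N$. Given the Gaussians, choose the signs $\beta_k$ on each block $J$ uniformly subject to their product being $\operatorname{sign}\Gamma_{k,J}$. Make these choices independently across blocks and levels, and set all higher signs to $+1$. Define
$$a_i(k,I)=\mathbb E\big[Z_i(P)\,\xi_{k,I}\big].$$

Delete an edge $e$ of $P$. We say that $e$ *hides* $(k,I)$ from $i$ if no level-$k$ block inside $I$ lies entirely on the side containing $i$. On a proper part of a block, the signs are uniform and independent of the Gaussians. The labels on the side of $i$ are therefore independent of every hidden $\xi_{k,I}$. By consistency, so is $Z_i(P-e)$.

Bessel's inequality now gives
$$\sum_i\ \sum_{(k,I)\text{ hidden from }i}a_i(k,I)^2\le\mathbb E\|Z(P)-Z(P-e)\|^2\le L^2.$$
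Let $H_k(i,I)$ count the edges that hide $(k,I)$ from $i$. Summing over edges,

$$\sum_kQ_k\le NL^2,\qquad Q_k:=\sum_{i,I}H_k(i,I)\,a_i(k,I)^2. \tag{19}$$

## C.3 The contribution of one level

Fix $k$, drop it from the notation, and write $\ell=\ell_k$. For $I$ of height $r$, consider the Gaussian
$$\xi_I-2^{-r/4}\sum_{\text{blocks }J\subseteq I}\xi_J.$$
It is uncorrelated with every variable $\Gamma$, at every level, and is therefore independent of $P$. Hence the numbers $b_i(I)=2^{r(I)/4}a_i(I)$ are additive:

$$b_i(I)=\sum_{\text{blocks }J\subseteq I}b_i(J). \tag{20}$$

Let $R$ be the height of $[N]$, and put
$$A_r=\sum_{I\text{ of height }r}\ \sum_{i\in I}b_i(I).$$

**The top height.** The encoder represents $\phi$, and $\xi_J$ enters only $\Gamma_J$. By (20),

$$A_R=\sum_J\mathbb E[\phi(P)\xi_J]=\frac{c_k\ell}{16}\sum_J\sqrt{\frac{2}{\pi\operatorname{Var}\Gamma_J}}\gtrsim c_kN. \tag{21}$$

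**The bottom height.** Every edge inside a block $J$ hides it, so $H(i,J)\ge\ell-1\ge\ell/2$. Cauchy–Schwarz gives $|A_0|\le\sqrt{2Q_kN/\ell}$.

**Successive heights.** Let $I'$ denote the dyadic sibling of $I$. By (20),
$$A_{r+1}-A_r=2^{r/4}\sum_{I\text{ of height }r}\ \sum_{i\in I'}a_i(I).$$
Suppose $i\in I'$ is at distance $s\ge1$ from $I$. Then $I$ is hidden by the $s$ edges between them and by the $\ell-1$ edges inside the nearest block of $I$. Hence
$$\sum_{i\in I'}\frac1{H(i,I)}\le\sum_{s=1}^{2^r\ell}\frac1{s+\ell-1}\le r+1.$$
There are $N/(2^r\ell)$ intervals of height $r$, so Cauchy–Schwarz gives
$$|A_{r+1}-A_r|\le2^{-r/4}\sqrt{r+1}\,\sqrt{Q_kN/\ell}.$$

These bounds are summable in $r$. Thus $A_R\lesssim\sqrt{Q_kN/\ell}$, and (21) gives $Q_k\gtrsim N2^kc_k^2$. Together with (19), this proves (18).

## C.4 Comparison with the integral

Equality in (16) at $t=2^{-j}$ reads
$$2^{j/2}\omega(2^{-j})=\sum_k2^{-|j-k|/2}\,2^{k/2}c_k.$$
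Split (5) into dyadic intervals and apply Young's convolution inequality. Since $\omega$ is constant beyond $1$, and $n<2^{K+2}$ when $n$ is finite, we get
$$\Lambda_n(\omega)^2\lesssim\sum_{j=0}^K2^j\omega(2^{-j})^2\lesssim\sum_{k=0}^K2^kc_k^2.$$
Take $K'=K$ in (18), or let $K'\to\infty$ when $n=\infty$. This proves Theorem 3. ∎

# D Proof of the Consequences

**Parts (a) and (b).** For $\omega(t)=\min(t^\theta,1)$, we have $\Lambda_\infty^2=1+1/(2\theta-1)$ if $\theta>1/2$, and $\Lambda_\infty=\infty$ otherwise. Theorems 2 and 3 give (b). The targets in (a) have this modulus with $\theta=1$, and $1200\sqrt2<1700$.

**Part (c).** By Section 2.2, the hypothesis is equivalent to modulus $\sqrt t$, for which $\Lambda_n^2=2+2\ln n$. This gives the upper bound. For the lower bound, use (17) with $\omega(t)=\min(\sqrt t,1)$ and $K=\infty$. Then $c_k\asymp2^{-k/2}$, and (18) gives $L^2\gtrsim\log n$.

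**Part (d).** In Appendix B, take $n=\infty$ and replace $K_C$ by the slab $|\sum_xz_C(x)-\phi(C)|\le\eta|C|$. Lemmas 6 and 7 still apply, because $\kappa\le1$ makes $\Omega^*$ finite. A minimizer $z$ of $\mathcal E$ also minimizes $\langle\sigma,\cdot\rangle$ over the slabs, where $\sigma=\Delta z$. Hence $\sigma$ is constant on components and
$$\mathcal E(z)=\Phi(\sigma)-\eta M_0.$$

Bound $\Phi(\sigma)$ by the right side of (15), and put $\tau=(\eta/120)^2$. The terms with $t_j\le\tau$ contribute at most
$$17(2+\sqrt2)\,M_0\sum_{t_j\le\tau}\sqrt{t_j}\le\eta M_0.$$
For the other terms, (12) holds with $\Lambda^2$ replaced by $\int_\tau^\infty\omega(t)^2t^{-2}dt=1+\ln(1/\tau)$. This proves the upper bound.

For optimality, use the target from part (c) and a power of two $N\asymp1/\eta$. Since $A_R=2^{R/4}\,\mathbb E[\xi_{[N]}\sum_iZ_i(P)]$, an error of at most $\eta N$ in the pooled value changes $A_R$ by $O(N^{1/4})$. The lower bound in (21) is at least of order $\sqrt N$ at every level. Thus (18) persists for small $\eta$, and $L^2\gtrsim\log(1/\eta)$. ∎
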